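\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{Remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tn}{{\hat\theta_n}}
\newcommand{\too}{{\theta_0}}
\newcommand{\tns}{{\theta_n^\star}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sto}{\overset{\star}{\to}}
\newcommand{\ksd}{\mathrm{KSD}}
\newcommand{\hksd}{\widehat{\mathrm{KSD}}{}}

\title{A short proof of the limit theorem for the composite Kernel Stein Discrepancy test, and of its bootstrap version}
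\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Baier, Br\"uck and Reimoser (arXiv:2510.22792) derived the null limit of the Kernel Stein Discrepancy statistic with an estimated parameter by differentiating its core three times. We give a shorter proof, based on an exact quadratic identity and the Cauchy--Schwarz inequality. It needs one parameter derivative of the score and second moments. It also shows that the quadratic term of their limit must carry a factor $1/2$. We then prove their bootstrap theorem for degenerate $U$-statistics from two variance bounds, and adjust the bootstrap to the corrected limit. A separate appendix supplies a step that the almost sure form of the bootstrap theorem requires.
\end{abstract}

\section{Introduction}

A composite goodness-of-fit test asks whether the law $Q$ of an i.i.d.\ sample $X_1,\dots,X_n$ belongs to a model $\{P_\theta\}_{\theta\in\Theta}$. The hypotheses are
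$$H_0^C:\ Q=P_\too\text{ for some }\too\in\Theta\qquad\text{and}\qquad H_1^C:\ Q\notin\{P_\theta\}_{\theta\in\Theta}.$$
The Kernel Stein Discrepancy (KSD) of \citet{Liu} and \citet{Chw} is a convenient basis for such a test, because it involves the density $p_\theta$ only through the score $s_\theta=\nabla_x\log p_\theta$. \citet{Key} proposed to evaluate the empirical KSD at an estimator $\tn$. The main theorem of \citet[Theorem 1]{BBR}, a paper we call BBR, gives the null limit of the resulting $U$-statistic. A companion result (BBR, Theorem 3) gives a bootstrap for general degenerate $U$-statistics with estimated parameters.

BBR prove their main theorem by a Taylor expansion of the core with a third-order remainder, supported by a lemma on the moments of the core and of its first three derivatives. Our starting point is that the core is a quadratic polynomial in the score. The effect of estimation is therefore exactly a linear form plus a quadratic form in $\sqrt n(s_\tn-s_\too)$. Both forms are bounded in the empirical $L^2$ norm, so it is enough to linearize the score in that norm. The moment lemma, the higher derivatives and the Taylor remainder of the core all drop out.

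Linearizing inside a square is an old idea. \citet{dWR} used it for cores that are integrals of products, and \citet{CMO} extended their result to higher orders. The work closest to ours is \citet{HN}, who describe the null limit of the KSD $V$-statistic, for asymptotically linear estimators, through a linearized Stein feature in a reproducing kernel Hilbert space. We apply the idea directly to the $U$-statistic. This needs no feature space, no diagonal terms and no linear representation of $\tn$, and so it covers every estimator that BBR allow.

Two points in BBR need repair. First, their Taylor expansion omits the factor $1/2$ in the second-order term, and their Theorem 1 is false as printed (Proposition \ref{prop:half}). We prove it with the factor restored, under weaker assumptions. Second, their Theorem 3 asserts convergence along almost every data sequence, whereas their proof uses a rate for $\tn$ that holds only in probability. Our short proof gives convergence in probability in general, and almost sure convergence whenever $\tn$ is strongly consistent. Proposition \ref{prop:strong} shows that their assumptions force strong consistency, so their Theorem 3 is true as printed. That proposition is an addition rather than a simplification, and the main theorem does not use it.

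Section \ref{sec:ksd} recalls the KSD and records the quadratic identity. Section \ref{sec:null} states the limit theorem and Section \ref{sec:boot} treats the bootstrap. The proofs are in Appendix \ref{app:proofs}, except that of Proposition \ref{prop:strong}, which is in Appendix \ref{app:strong}. We do not revisit the divergence of the test statistic under $H_1^C$ (BBR, Theorem 2).

\section{The KSD}\label{sec:ksd}

Let $Q$ and $P_\theta$ have positive, continuously differentiable densities $q$ and $p_\theta$ on a set $\XX\subseteq\RR^d$ with non-empty interior. Throughout, $X$ and $X'$ are independent with law $Q$, $|\cdot|$ is the Euclidean norm of a vector or an array, and $[n]=\{1,\dots,n\}$. For a core $f$, that is, a function of two observations, we write
$$U_nf=\frac1{n(n-1)}\sum_{i\ne j}f(X_i,X_j),\qquad V_nf=\frac1{n^2}\sum_{i,j}f(X_i,X_j).$$

\begin{Definition}
A symmetric positive definite kernel $k$ with continuous second derivatives belongs to the \emph{Stein class} of $q$ if $\int_\XX\nabla_y\big(k(x,y)q(y)\big)\,dy=0$ for all $x$. For such a kernel put
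$$h_\theta(x,y)=k(x,y)s_\theta(x)^Ts_\theta(y)+s_\theta(x)^T\nabla_yk(x,y)+s_\theta(y)^T\nabla_xk(x,y)+\sum_{l=1}^d\partial_{x_l}\partial_{y_l}k(x,y).$$
The squared KSD is $\ksd_q^2(p_\theta)=\EE h_\theta(X,X')$, assumed to exist, and its estimator is $\hksd_q^2(p_\theta)=U_nh_\theta$.
\end{Definition}

Set $\delta_\theta=s_\theta-s_\too$ and $g(x,y)=k(x,y)s_\too(y)+\nabla_yk(x,y)$. Substituting $s_\theta=s_\too+\delta_\theta$ gives
\begin{equation}\label{eq:id}
h_\theta(x,y)=h_\too(x,y)+\delta_\theta(x)^Tg(x,y)+\delta_\theta(y)^Tg(y,x)+k(x,y)\delta_\theta(x)^T\delta_\theta(y).
\end{equation}
If $q=p_\too$, the Stein class condition says precisely that
\begin{equation}\label{eq:stein}
\EE g(x,X)=0\quad\text{for all }x.
\end{equation}
Taking expectations in \eqref{eq:id} then leads to the score-difference formula for the KSD of \citet{Liu}. Our proof uses the identity before expectations are taken.

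\section{Limit distribution of the composite KSD statistic}\label{sec:null}

\subsection{Assumptions}

From now on, $\nabla$ without a subscript differentiates in $\theta$. Under $H_0^C$, $\too$ is the true parameter.

\begin{assumption}\label{a:basic}
The $X_i$ are i.i.d.\ with law $Q$. The set $\Theta\subset\RR^p$ is compact and convex, $\too$ lies in its interior, and $\tn$ takes values in $\Theta$.
\end{assumption}

\begin{assumption}\label{a:kernel}
The kernel $k$ belongs to the Stein class of $q$. Both $k$ and its first derivatives are bounded.
\end{assumption}

\begin{assumption}\label{a:score}
Almost surely, $\theta\mapsto s_\theta(X)$ is continuously differentiable. Moreover,
$\EE|s_\too(X)|^2+\EE\sup_\theta|\nabla s_\theta(X)|^2<\infty$.
\end{assumption}

\begin{assumption}\label{a:joint}
Under $H_0^C$, $\big(nU_nh_\too,\ \sqrt n\,U_n\nabla h_\too,\ \sqrt n(\tn-\too)\big)\xrightarrow{d}(Z_1,Z_2,Z_3)$.
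\end{assumption}

These conditions follow from Assumptions 1--5 of BBR, which in addition ask for three derivatives of the score, fourth moments, identifiability and integral strict positive definiteness. Assumption \ref{a:joint} is their Assumption 5, unchanged.

\subsection{Limit distribution of $n\hksd_q^2(p_\tn)$}

Let $J=\nabla s_\too$ be the $d\times p$ Jacobian of the score, and put $M=\EE[k(X,X')J(X)^TJ(X')]$.

\begin{Theorem}[Null limit]\label{thm:null}
Suppose that $H_0^C$ and Assumptions \ref{a:basic}--\ref{a:joint} hold. Then the Hessian of $\theta\mapsto\ksd_q^2(p_\theta)$ at $\too$ is $H^*=2M$, and
$$n\hksd_q^2(p_\tn)\xrightarrow{d}Z:=Z_1+Z_2^TZ_3+\tfrac12Z_3^TH^*Z_3.$$
\end{Theorem}

BBR define $H^*$ in the same way but state the limit without the factor $1/2$. The two laws already differ for the normal location model.

\begin{prop}\label{prop:half}
Let $P_\theta=\mathcal N(\theta,1)$, $\Theta=[-1,1]$, $Q=P_0$ and $k(x,y)=e^{-(x-y)^2/2}$. Let $\tn$ be the point of $\Theta$ nearest to the sample mean. Then Assumptions 1--5 of BBR hold, but $n\hksd_q^2(p_\tn)$ does not converge in law to $Z_1+Z_2Z_3+H^*Z_3^2$.
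\end{prop}

\section{A bootstrap CLT for parameter-dependent $U$-statistics}\label{sec:boot}

In this section $h_\theta$ is an arbitrary real core. Draw $X_1^\star,\dots,X_n^\star$ independently from the empirical measure $\QQ_n$, and let $U_n^\star$ and $\tns$ be $U_n$ and $\tn$ computed from this resample. We write $\PP^\star$ and $\EE^\star$ for probability and expectation given the data. As in BBR, the symbols $\sto$, $O^\star$ and $o^\star$ refer to weak convergence and stochastic orders under $\PP^\star$, along almost every data sequence. Following \citet{AG}, we center a core by
$$f_n(x,y)=f(x,y)-\int f(x,z)\,\QQ_n(dz)-\int f(z,y)\,\QQ_n(dz)+V_nf,$$
and we abbreviate $(h_\theta)_n$ to $h_{\theta,n}$.

\begin{assumption}\label{a:core}
For both $(x,y)=(X,X')$ and $(x,y)=(X,X)$, the map $\theta\mapsto h_\theta(x,y)$ is almost surely twice continuously differentiable, and $F(x,y)=\sup_\theta\big(|\nabla h_\theta(x,y)|^2+|\nabla^2h_\theta(x,y)|\big)$ is integrable.
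\end{assumption}

\begin{assumption}\label{a:boot}
The estimator $\tn$ is a symmetric function of $X_1,\dots,X_n$ and tends to $\too$ in probability. Moreover,
$$\big(nU_n^\star h_{\too,n},\ \sqrt n(U_n^\star-U_n)\nabla h_\too,\ \sqrt n(\tns-\tn)\big)\sto(Z_1,Z_2,Z_3).$$
\end{assumption}

Assumptions 6 and 7 of BBR imply Assumptions \ref{a:basic}, \ref{a:core} and \ref{a:boot}. The last display is their Assumption 7, and their estimator is symmetric because it is a functional of $\QQ_n$. For $t\in[0,1]$, define $\theta_{n,t}=\tn+t(\tns-\tn)$ and
$$S_n(t)=nU_n^\star h_{\tns,n}+n(\tns-\tn)^T\big(U_n^\star\nabla h_{\theta_{n,t}}-U_n\nabla h_\tn\big).$$

\begin{Theorem}[Bootstrap limit]\label{thm:boot}
Suppose that Assumptions \ref{a:basic}, \ref{a:core} and \ref{a:boot} hold, and let $H=\EE\nabla^2h_\too(X,X')$. Then, for each $t\in[0,1]$,
$$S_n(t)\sto Z_1+Z_2^TZ_3+t\,Z_3^THZ_3.$$
\end{Theorem}

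The case $t=1$ is Theorem 3 of BBR. They expand around $\too$ and control the terms by the bootstrap central limit theorem and the bootstrap law of large numbers of \citet{AG}. We expand around $\tn$, which is constant given the data, and then pass from $\tn$ to $\too$ by a variance bound. This uses neither of those theorems, no third derivative and no rate for $\tn$. Replacing an estimated core by one that is close in empirical $L^2$ is a known device; see \citet{BJ} for a general treatment.

\begin{Remark}\label{rem:mode}
The order estimates in the proof of BBR use $\tn-\too=O^\star(n^{-1/2})$. By the law of the iterated logarithm, this fails along almost every data sequence even for a sample mean. Our argument in Appendix \ref{app:boot} works, outside one null set, along any subsequence on which $\tn\to\too$. By the subsequence criterion, it shows on its own that the conditional law of $S_n(t)$ converges in probability. It also gives almost sure convergence for every strongly consistent estimator. The next result is needed only to see that there are no other estimators to consider.
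\end{Remark}

\begin{prop}\label{prop:strong}
Let $\tn$ be a symmetric function of the i.i.d.\ observations $X_1,\dots,X_n$. If $\tn\to\too$ in probability and $\tns-\tn=o^\star(n^{-1/3})$, then $\tn\to\too$ almost surely.
\end{prop}

\subsection{Application to the KSD}

Let $h_\theta$ again be the KSD core. Comparing the two theorems shows that the resampled gradient should be evaluated at the midpoint of $\tn$ and $\tns$. The conditions on the score below are contained in Assumption 4 of BBR.

\begin{cor}\label{cor:ksd}
Suppose that Assumptions \ref{a:basic}--\ref{a:joint} and \ref{a:boot} hold, with the same limit vector under $H_0^C$. Suppose also that $s_\theta$ is twice continuously differentiable in $\theta$, with
$\EE\sup_\theta\big(|s_\theta(X)|^4+|\nabla s_\theta(X)|^4+|\nabla^2s_\theta(X)|^2\big)<\infty$.
Then, under $H_0^C$,
$$S_n(1/2)\sto Z\qquad\text{and}\qquad S_n(1)\sto Z+Z_3^TMZ_3.$$
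Under $H_1^C$, both statistics are $O^\star(1)$.
\end{cor}

BBR take their critical values from $S_n(1)$. Since $M$ is positive semidefinite, the quantiles of its limit are at least those of $Z$, so the error is on the conservative side. The statistic $S_n(1/2)$ has the correct limit at the same computational cost.

\begin{thebibliography}{99}\small

\bibitem[Arcones and Gin\'e(1992)]{AG}
Arcones, M.A. and Gin\'e, E. (1992) On the bootstrap of $U$ and $V$ statistics. \emph{Ann. Statist.} 20, 655--674.

\bibitem[Baier et al.(2025)]{BBR}
Baier, F., Br\"uck, F. and Reimoser, V. (2025) Composite goodness-of-fit test with the Kernel Stein Discrepancy and a bootstrap for degenerate $U$-statistics with estimated parameters. arXiv:2510.22792.

\bibitem[Barthel and Jentsch(2027)]{BJ}
Barthel, E. and Jentsch, C. (2027) Generalized U-statistics with sample-size-dependent kernels: limit theorems and bootstrap consistency. arXiv:2612.39910.

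\bibitem[Bassily et al.(2016)]{Bas}
Bassily, R., Nissim, K., Smith, A., Steinke, T., Stemmer, U. and Ullman, J. (2016) Algorithmic stability for adaptive data analysis. \emph{Proc. 48th ACM STOC}, 1046--1059.

\bibitem[Boucheron et al.(2013)]{BLM}
Boucheron, S., Lugosi, G. and Massart, P. (2013) \emph{Concentration Inequalities}. Oxford University Press.

\bibitem[Chwialkowski et al.(2016)]{Chw}
Chwialkowski, K., Strathmann, H. and Gretton, A. (2016) A kernel test of goodness of fit. \emph{Proc. 33rd ICML}, 2606--2615.

\bibitem[Cupari\'c et al.(2020)]{CMO}
Cupari\'c, M., Milo\v{s}evi\'c, B. and Obradovi\'c, M. (2020) Asymptotic distribution of certain degenerate V- and U-statistics with estimated parameters. arXiv:2012.11020.

\bibitem[de Wet and Randles(1987)]{dWR}
de Wet, T. and Randles, R.H. (1987) On the effect of substituting parameter estimators in limiting $\chi^2$ $U$ and $V$ statistics. \emph{Ann. Statist.} 15, 398--412.

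\bibitem[Huang and Niu(2025)]{HN}
Huang, Z. and Niu, Z. (2025) Computationally efficient goodness-of-fit tests through kernelized Stein discrepancy. arXiv:2512.20007.

\bibitem[Key et al.(2025)]{Key}
Key, O., Gretton, A., Briol, F.-X. and Fernandez, T. (2025) Composite goodness-of-fit tests with kernels. \emph{J. Mach. Learn. Res.} 26(51), 1--60.

\bibitem[Khot et al.(2018)]{KMS}
Khot, S., Minzer, D. and Safra, M. (2018) On monotonicity testing and Boolean isoperimetric-type theorems. \emph{SIAM J. Comput.} 47, 2238--2276.

\bibitem[Liu et al.(2016)]{Liu}
Liu, Q., Lee, J. and Jordan, M. (2016) A kernelized Stein discrepancy for goodness-of-fit tests. \emph{Proc. 33rd ICML}, 276--284.

\bibitem[Serfling(1980)]{Ser}
Serfling, R.J. (1980) \emph{Approximation Theorems of Mathematical Statistics}. Wiley.

\end{thebibliography}

\appendix

\section{Proofs}\label{app:proofs}

\subsection{A technical result}

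We use the classical variance bounds for $U$-statistics. A core is called degenerate if it integrates to zero in each argument.

\begin{Lemma}\label{lem:var}
For any law $Q$, any $n\ge2$ and any core with $\|f\|^2:=\EE|f(X,X')|^2<\infty$, we have $n\,\EE|U_nf-\EE U_nf|^2\le4\|f\|^2$. If $f$ is degenerate, then $\EE|nU_nf|^2\le4\|f\|^2$.
\end{Lemma}

\begin{proof}
Each of the $n(n-1)$ summands is independent of all but at most $4n-6$ summands. If $f$ is degenerate, each is centered and orthogonal to all but at most two. Every covariance is at most $\|f\|^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:null}}

For functions $v,w:\XX\to\RR^d$, let $\|v\|_n^2=n^{-1}\sum_i|v(X_i)|^2$ and
$$A_n(v)=\frac2n\sum_{i=1}^nv(X_i)^T\gamma_i,\quad \gamma_i=\frac{\sqrt n}{n-1}\sum_{j\ne i}g(X_i,X_j),\qquad B_n(v,w)=U_n\big[k(x,y)v(x)^Tw(y)\big].$$
With $v_n=\sqrt n\,\delta_\tn$, identity \eqref{eq:id} reads
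\begin{equation}\label{eq:exact}
nU_nh_\tn=nU_nh_\too+A_n(v_n)+B_n(v_n,v_n).
\end{equation}
Given $X_i$, the summands of $\gamma_i$ are independent, and they are centered by \eqref{eq:stein}. Hence $\EE|\gamma_i|^2\le2\,\EE|g(X,X')|^2<\infty$. The Cauchy--Schwarz inequality now gives, simultaneously for all $v$ and $w$,
\begin{equation}\label{eq:cs}
|A_n(v)|\le O_\PP(1)\|v\|_n,\qquad|B_n(v,w)|\le\|k\|_\infty\|v\|_n\|w\|_n.
\end{equation}

Put $u_n=\sqrt n(\tn-\too)=O_\PP(1)$ and $w_n=Ju_n$, so that $\|w_n\|_n=O_\PP(1)$. Let $\rho_n(x)$ be the supremum of $|\nabla s_\theta(x)-J(x)|$ over $|\theta-\too|\le n^{-1/4}$. By dominated convergence, $\EE\|\rho_n\|_n^2=\EE\rho_n(X)^2\to0$. With probability tending to one, $|\tn-\too|\le n^{-1/4}$, and then the mean value inequality gives
$$\|v_n-w_n\|_n\le|u_n|\,\|\rho_n\|_n=o_\PP(1).$$
By \eqref{eq:cs}, replacing $v_n$ by $w_n$ changes the right side of \eqref{eq:exact} by $o_\PP(1)$. Since \eqref{eq:id} gives $\nabla h_\too(x,y)=J(x)^Tg(x,y)+J(y)^Tg(y,x)$, the result is
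$$nU_nh_\tn=nU_nh_\too+u_n^T\sqrt n\,U_n\nabla h_\too+u_n^T\,U_n\big[k(x,y)J(x)^TJ(y)\big]\,u_n+o_\PP(1).$$
The last $U$-statistic tends to $M$ in probability by Lemma \ref{lem:var}. Assumption \ref{a:joint} therefore yields the limit $Z_1+Z_2^TZ_3+Z_3^TMZ_3$.

To identify $H^*$, take expectations in \eqref{eq:id}. The two terms containing $g$ vanish by \eqref{eq:stein}. Dominated convergence then gives
$$\nabla\ksd_q^2(p_\theta)=2\,\EE\big[k(X,X')\nabla s_\theta(X)^T\delta_\theta(X')\big]=2M(\theta-\too)+o(|\theta-\too|),$$
so $H^*=2M$. \qed

\subsection{Proof of Proposition \ref{prop:half}}

Here $s_\theta(x)=\theta-x$ and $k$ is Gaussian, so the conditions of BBR on the model and the kernel hold. The joint convergence is classical, and we recall the argument. The core $h_0$ is square integrable, and integration by parts shows that it is degenerate. Expand it in $L^2$ as $\sum_j\lambda_je_j(x)e_j(y)$, with centered orthonormal $e_j$. The $j$th term contributes $\lambda_j\big((n^{-1/2}\sum_ie_j(X_i))^2-1\big)+o_\PP(1)$ to $nU_nh_0$. By Lemma \ref{lem:var}, the contribution of all $j>m$ has second moment at most $4\sum_{j>m}\lambda_j^2$, uniformly in $n$. The same lemma gives $\sqrt n\,U_n\nabla h_0=2n^{-1/2}\sum_ia(X_i)+o_\PP(1)$, where $a(x)=\EE\nabla h_0(x,X)$ is centered. The multivariate central limit theorem, followed by $m\to\infty$, proves Assumption \ref{a:joint} with $Z_3\sim\mathcal N(0,1)$.

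Now $J=1$ and $M=\EE k(X,X')=1/\sqrt3$. The true limit is $Z$ by Theorem \ref{thm:null}, whereas the printed one is $Z'=Z+Z_3^2/\sqrt3$. Since $Z'>Z$ almost surely, $\EE\arctan Z'>\EE\arctan Z$, and the two laws differ. \qed

\subsection{Proof of Theorem \ref{thm:boot}}\label{app:boot}

If a core $f$ depends on the data but not on the resample, then
\begin{equation}\label{eq:var}
\EE^\star|nU_n^\star f_n|^2\le4V_n|f|^2,\qquad n\,\EE^\star|(U_n^\star-U_n)f|^2\le6V_n|f|^2.
\end{equation}
Both bounds are Lemma \ref{lem:var} for the law $\QQ_n$. For the first, $f_n$ is the orthogonal projection of $f$ onto the degenerate cores in $L^2(\QQ_n\otimes\QQ_n)$. For the second, $\EE^\star U_n^\star f=V_nf$, and $|V_nf-U_nf|^2\le V_n|f|^2/(n-1)$ by Cauchy--Schwarz.

For $\eps\in\{1,\frac12,\frac13,\dots\}$, let $b_\eps=\nabla^2h_\too\one\{|\nabla^2h_\too|\le1/\eps\}$ and
$$\omega_\eps=\sup_{|\theta-\too|\le\eps}\Big(|h_\theta-h_\too|^2+|\nabla h_\theta-\nabla h_\too|^2+|\nabla^2h_\theta-b_\eps|\Big)\le7F.$$
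By dominated convergence, $m_\eps:=\EE\omega_\eps(X,X')\to0$ as $\eps\to0$. Hoeffding's strong law \citep[Section 5.4]{Ser} states that $U_nf\to\EE f(X,X')$ almost surely if $f(X,X')$ is integrable. The same then holds for $V_nf$ if $f(X,X)$ is integrable too. Fix a data sequence along which these limits hold for $F$ and for all $b_\eps$ and $\omega_\eps$, the bootstrap convergence in Assumption \ref{a:boot} holds, and $\tn\to\too$. Almost every sequence qualifies; for the last requirement see Remark \ref{rem:mode} and Proposition \ref{prop:strong}.

We first claim that, with $\theta$ ranging over the segment from $\tn$ to $\tns$,
$$\Delta_n:=\sup_\theta\Big(|U_n^\star\nabla^2h_\theta-H|+|U_n^\star\nabla^2h_{\theta,n}|\Big)=o^\star(1).$$
With $\PP^\star$-probability tending to one, the segment lies within $\eps$ of $\too$. On that event, replacing $\nabla^2h_\theta$ by $b_\eps$ changes $\Delta_n$ by at most a sum of five averages of $\omega_\eps$, each with $\PP^\star$-mean $V_n\omega_\eps$. As $b_\eps$ is bounded, \eqref{eq:var} gives $U_n^\star b_\eps=\EE b_\eps(X,X')+o^\star(1)$ and $U_n^\star(b_\eps)_n=o^\star(1)$. Also $|\EE b_\eps(X,X')-H|\le m_\eps$. Thus $\limsup_n\EE^\star\min(1,\Delta_n)\le6m_\eps$ for every $\eps$, which proves the claim.

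Put $u=\sqrt n(\tns-\tn)=O^\star(1)$. Taylor's formula at $\tn$ and the claim give
\begin{align*}
nU_n^\star h_{\tns,n}&=nU_n^\star h_{\tn,n}+u^T\sqrt n\,U_n^\star\nabla h_{\tn,n}+o^\star(1),\\
\sqrt n\big(U_n^\star\nabla h_{\theta_{n,t}}-U_n\nabla h_\tn\big)&=\sqrt n(U_n^\star-U_n)\nabla h_\tn+tHu+o^\star(1).
\end{align*}
By \eqref{eq:var}, $\EE^\star|\sqrt n\,U_n^\star\nabla h_{\tn,n}|^2\le4V_nF/n\to0$. Next apply \eqref{eq:var} to $f=h_\tn-h_\too$ and to $f=\nabla h_\tn-\nabla h_\too$. In both cases $\limsup_nV_n|f|^2\le m_\eps$ for every $\eps$, so $\tn$ may be replaced by $\too$ in the two leading terms. Hence
$$S_n(t)=nU_n^\star h_{\too,n}+u^T\sqrt n(U_n^\star-U_n)\nabla h_\too+t\,u^THu+o^\star(1),$$
and Assumption \ref{a:boot} gives the limit. \qed

\subsection{Proof of Corollary \ref{cor:ksd}}

Let $L_m=1+\sum_{j\le m}\sup_\theta|\nabla^js_\theta|$, so that $L_1\in L^4(Q)$ and $L_2\in L^2(Q)$. The product rule bounds $|\nabla^mh_\theta(x,y)|$ by a constant times $L_m(x)L_m(y)$ for $m=1,2$. This verifies Assumption \ref{a:core}, so Theorem \ref{thm:boot} applies under either hypothesis. Under $H_0^C$, differentiating \eqref{eq:id} twice at $\too$ and using \eqref{eq:stein} gives $H=2M$. \qed

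\section{Strong consistency of estimators with an almost sure bootstrap}\label{app:strong}

Here we prove Proposition \ref{prop:strong}. We attach to the data a vector supported on those $n$ for which $\tn$ is far from $\too$. Deleting an observation hardly moves this vector, so it has small variance. Weak consistency makes its mean small as well, and hence it is usually close to zero. The variance estimate is of Efron--Stein type \citep[Chapter 3]{BLM}. The use of one-sided differences was suggested by directed isoperimetric inequalities \citep{KMS}, and the stable selection of bad indices by the monitor argument of \citet{Bas}.

Let $T_n=\min(1,|\tn-\too|)$, and let $T_n^\star$ be its bootstrap version. Put $r_n=n^{-1/3}$, $\ell=\lceil n^{2/3}\rceil$ and $D_n=\{z:|z-T_n|>r_n\}$. By hypothesis, $\PP^\star(T_n^\star\in D_n)\to0$ almost surely. We take $n$ so large that $30\le\ell\le n/10$, and we write $C$ for absolute constants. If $W$ is a function of the data sequence, $W^i$ denotes its value after $X_i$ is deleted and the later observations are shifted down.

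\paragraph{Step 1: resampling from a subset.}
A resample can be drawn in two stages. First draw the partition of $[n]$ that records which draws have the same index. Then assign distinct indices in $[n]$ to its $K$ blocks, uniformly at random. Since $\EE K=n(1-(1-1/n)^n)\le3n/4$, Markov's inequality gives $\PP(K\le0.8n)\ge1/16$. For a finite index set $I$ with $|I|\ge0.8n$, let $\nu_I$ be the law of $T_n^\star$, given the data, when the partition is conditioned on $K\le0.8n$ and the indices are drawn from $I$. Then $\nu_{[n]}(D_n)\le16\,\PP^\star(T_n^\star\in D_n)\to0$ almost surely. For $m=|I|\ge0.9n$ and every Borel set $A$,
\begin{equation}\label{eq:nu}
\frac1m\sum_{i\in I}\nu_{I\setminus i}=\nu_I,\qquad\nu_{I\setminus i}\le9\nu_I,\qquad\sum_{i\in I}\big(\nu_{I\setminus i}(A)-\nu_I(A)\big)^2\le81.
\end{equation}
By convexity it suffices to check this for a fixed partition. The first relation holds by symmetry. Removing $i$ from $I$ amounts to conditioning on the event that $i$ is unused, which has probability $\alpha=1-K/m\ge1/9$. This gives the second relation. If $\xi_i$ is the indicator of that event, it also gives $\nu_{I\setminus i}(A)-\nu_I(A)=\mathrm{Cov}(\one_A(T_n^\star),\xi_i)/\alpha$. The $\xi_i$ are exchangeable with constant sum, so their covariance matrix has operator norm $\alpha(1-\alpha)m/(m-1)\le1$. The squared covariances therefore sum to at most $1$, which proves the third relation.

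\paragraph{Step 2: averaging over the sample size.}
Let $\mu_n=\ell^{-1}\sum_{n-\ell<m\le n}\nu_{[m]}$. We claim that
\begin{equation}\label{eq:conc}
\mu_n(D_n)\to0\quad\text{almost surely.}
\end{equation}
Condition on the unordered sample $\{X_1,\dots,X_n\}$. This fixes $D_n$ and leaves the order uniformly random. By \eqref{eq:nu}, $Y_m=\nu_{[m]}(D_n)$ is then a martingale as $m$ decreases from $n$ to $n-\ell+1$. It satisfies $Y_{m-1}\le9Y_m$, and its increments have conditional variance at most $C/n$.

Suppose that $Y_n\le\eps$. When $Y$ first exceeds $10^j\eps$, it is at most $9\cdot10^j\eps$. To exceed $10^4\eps$, it must therefore make four successive rises of size at least $\eps$, each starting at a stopping time. By the Kolmogorov--Doob maximal inequality, each rise has conditional probability at most $C\ell/(n\eps^2)$. Hence
$$\PP\big(Y_n\le\eps,\ \max_mY_m>10^4\eps\big)=O(n^{-4/3}).$$
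The Borel--Cantelli lemma and $\nu_{[n]}(D_n)\to0$ now give \eqref{eq:conc}.

For $i>n$ we have $\mu_n^i=\mu_n$. For $i\le n$, deleting $X_i$ leaves $\nu_{[m]}$ unchanged if $m<i$ and turns it into $\nu_{[m+1]\setminus i}$ otherwise. After reindexing, $\mu_n^i$ thus differs from $\ell^{-1}\sum_{n-\ell<m\le n}\nu_{[m]\setminus i}$ in just one summand. Since $n/\ell^2\le1$, \eqref{eq:nu} implies, for every data sequence and every $A$,
\begin{equation}\label{eq:mu}
\mu_n^i(A)\le9\mu_n(A)+1/\ell,\qquad\sum_i\big(\mu_n^i(A)-\mu_n(A)\big)^2\le C.
\end{equation}

\paragraph{Step 3: center and spread.}
Let $G_n(a)=\mu_n((a,\infty))$ and $\chi(z)=\min(1,(3z-1)_+)$. Define
$$c_n=\int_0^1\chi(G_n(a))\,da,\qquad\sigma_n=\sup_a\min\{1-G_n(a),\,G_n(a+2r_n)\}.$$
Then $\sigma_n\le\mu_n(D_n)$, and $|c_n-T_n|\le r_n$ whenever $\mu_n(D_n)\le1/3$. By \eqref{eq:conc}, $\sigma_n\to0$ and $c_n-T_n\to0$ almost surely. So $c_n\to0$ in probability, and it remains to show that $c_n\to0$ almost surely.

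If $\sigma_n<1/30$, the set $\{a:1/30\le G_n(a)\le29/30\}$ is an interval of length at most $2r_n$. Outside it, the first bound in \eqref{eq:mu} shows that $G_n(a)$ and $G_n^i(a)$ are both at most $1/3$ or both at least $2/3$. There, $\chi(G_n^i(a))=\chi(G_n(a))$ for all $i$. Minkowski's inequality and the second bound in \eqref{eq:mu} give
\begin{equation}\label{eq:c}
\sum_i(c_n-c_n^i)^2\le Cr_n^2\quad\text{on }\{\sigma_n<1/30\}.
\end{equation}

\paragraph{Step 4: the variance estimate.}
Fix $\eta>0$ and let $n$ range over $N\le n\le N'$. Below, $o(1)$ denotes a deterministic quantity that tends to zero as $N\to\infty$, uniformly in $N'$. Define
$$\Phi=\big((c_n-\eta)_+^2\big)_n,\qquad v=\frac{\Phi}{\max(|\Phi|,\eta^2)},\qquad R=\min\big(1,(60\max_n\sigma_n-1)_+\big),\qquad W=(1-R)v.$$
Then $\PP(R>0)=o(1)$. Also $\kappa^2:=\sum_{n\ge N}r_n^4=o(1)$. On $\{R<1\}$, \eqref{eq:c} holds for every $n$ in the range, so
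$$\sum_i|\Phi-\Phi^i|^2\le C\sum_n(r_n^2\Phi_n+r_n^4)\le C(\kappa|\Phi|+\kappa^2).$$
Since $|v-v^i|\le2|\Phi-\Phi^i|/\max(|\Phi|,\eta^2)$, this proves the first of the bounds
\begin{equation}\label{eq:grad}
(1-R)^2\sum_i|v-v^i|^2\le o(1),\qquad\sum_i(R-R^i)_+^2\le C\,\one\{R>0\}.
\end{equation}
For the second, write $R=\sup_{n,a}R_{n,a}$, where $R_{n,a}$ is a $60$-Lipschitz function of $\min\{1-G_n(a),G_n(a+2r_n)\}$. By \eqref{eq:mu},
$\sum_i(R_{n,a}-R^i)_+^2\le\sum_i(R_{n,a}-R_{n,a}^i)^2\le C$.
Now let $R_{n,a}$ approach $R$, and note that the sum in \eqref{eq:grad} vanishes if $R=0$.

Write $\EE_i=\EE[\,\cdot\mid X_1,\dots,X_i]$ and $d_i=\EE_i-\EE_{i-1}$. As the data are i.i.d., $\EE_iW^i=\EE_{i-1}W$. Hence $d_iW=\EE_i[W-W^i]$, and likewise for $R$. We have $|v^i|\le1$ and
$$W-W^i=(1-R)(v-v^i)+(R^i-R)v^i,\qquad|R-R^i|=2(R-R^i)_+-(R-R^i).$$
Therefore
$$|d_iW|\le\EE_i\big[(1-R)|v-v^i|\big]+2\,\EE_i(R-R^i)_++|d_iR|.$$
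Square, sum over $i$ and take expectations. Orthogonality of martingale differences, Jensen's inequality and \eqref{eq:grad} give
$$\EE|W|^2-|\EE W|^2\le o(1)+C\,\PP(R>0)+3\,\mathrm{Var}(R)=o(1).$$
The coordinate $W_n$ vanishes unless $c_n>\eta$, so $(\EE W_n)^2\le\PP(c_n>\eta)\,\EE W_n^2$. Since $c_n\to0$ in probability, $|\EE W|^2=o(1)$, and thus $\EE|W|^2=o(1)$. Finally, $|W|=1$ whenever $R=0$ and $\max_nc_n>2\eta$. Letting $N'\to\infty$, we obtain $\PP(\sup_{n\ge N}c_n>2\eta)\to0$ as $N\to\infty$. As $\eta$ was arbitrary, $c_n\to0$ almost surely. \qed

\end{document}
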